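\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\dz}{\,\mathrm{d}z}
\newcommand{\cint}{\frac{1}{2\pi\mathrm{i}}\oint_{\partial G}}
\DeclareMathOperator*{\Res}{Res}

\title{Krylov structure of iterated contour integral-based eigensolvers for arbitrary quadrature rules and nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imakura, Du and Sakurai showed that the numerical moments of a regular pencil form a block Krylov sequence up to order $N-\eta$, provided that the $N$-point quadrature rule satisfies $N-1$ vanishing conditions. Here $\eta$ is the size of the largest Jordan block at infinity. We extend this theorem to every rule, every number $\ell$ of iterations and every regular holomorphic matrix function. The probing matrix becomes a probing function, and the moments receive a correction that needs no linear solves. They then equal a Krylov sequence plus an explicit remainder. For pencils and matrix polynomials we find the exact order up to which the remainder vanishes. In the original setting it is $\ell N-\eta$.

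As a consequence, Hankel- and Beyn-type methods become convergent iterations for nonlinear problems, with a fixed set of factorizations. Under a rank condition, they converge to all eigenvalues, defective or not, in a superlevel set of the filter on whose closure the matrix function is holomorphic. The eigenvalue error bound has the optimal worst-case order among methods that use the same derivatives at the nodes. All results assume exact arithmetic.
\end{abstract}

\section{Introduction}
We study the computation of the eigenpairs
\[
 T(\lambda)x=0,\qquad x\in\C^n\setminus\{0\},\qquad \lambda\in\Omega,
\]
where $T:\mathcal D\to\C^{n\times n}$ is holomorphic on a domain $\mathcal D\supset\overline\Omega$ and $\det T\not\equiv0$. The generalized eigenvalue problem is the case $T(z)=zB-A$.

For a pencil, the Sakurai--Sugiura (SS) methods \cite{SS}, FEAST \cite{Pol} and the Beyn method \cite{Beyn} start from the moments
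\[
 \widehat S_k=\sum_{j=1}^N\omega_jz_j^k(z_jB-A)^{-1}BV_0,\qquad V_0\in\C^{n\times L},
\]
of a quadrature rule $(z_j,\omega_j)$ on $\partial\Omega$. Put $\nu_k=\sum_j\omega_jz_j^k$. Imakura, Du and Sakurai \cite[Theorem~8]{IDS} proved that if
\begin{equation}\label{eq:cond}
 \nu_0=\dots=\nu_{N-2}=0,\qquad \nu_{-1}\ne0,
\end{equation}
then
\begin{equation}\label{eq:ids}
 \widehat S_k=C^k\widehat S_0,\qquad 0\le k\le N-\eta .
\end{equation}
The matrix $C$ carries the finite eigenvalues and Jordan chains of the pencil, and $\eta$ is the size of the largest Jordan block at infinity. From \eqref{eq:ids} they derived a map of the eigensolvers as projection methods, and error bounds for an iterated version. They left the nonlinear eigensolvers for future work.

Condition \eqref{eq:cond} fixes the weights up to a common factor once the nodes are chosen. It holds for the trapezoidal rule on a circle. It fails in general for the Gauss--Legendre rule, which is nevertheless used with higher moments \cite{Huber}. The later extension to differential operators \cite{IMT} still assumes it.

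For nonlinear problems, the moments of \cite{Asa,Beyn} were analyzed through filter functions by Van Barel and Kravanja \cite{VBK} and through rational interpolation in \cite{AKT,BEG}. These analyses concern a single application of the rule. Kressner, Liu, Roman, Shao and Shao \cite{KLRSS} recently explained why the Beyn and SS methods do not converge in general when the probing matrix is replaced by the computed eigenvectors. For the different iteration NLFEAST \cite{GMP,BP}, they proved local linear convergence. Their proof requires sufficiently large $N$, simple eigenvalues and linearly independent eigenvectors.

In this paper, we remove condition \eqref{eq:cond} and the restriction to pencils, and we lengthen the range in \eqref{eq:ids}. Let $d\le N$ be the order of the zero at infinity of the filter $f(z)=\sum_j\omega_j/(z_j-z)$. Condition \eqref{eq:cond} gives $d=N$. Our results are the following.
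\begin{itemize}
\item For any $T$ and any rule, the corrected moments after $\ell$ iterations are a Krylov sequence plus an explicit integral. For matrix polynomials we determine the order at which this integral first fails to vanish (Theorem~\ref{thm:main}).
\item For pencils, the corrected moments satisfy \eqref{eq:ids} for $k\le\ell d-\eta$, and this range is sharp (Theorem~\ref{thm:pencil}). The uncorrected moments span a sum of at most two block Krylov subspaces (Theorem~\ref{thm:two}).
\item Suppose that $T$ is holomorphic near $\{|f|\ge\rho\}$ and that a rank condition holds. With $N$ fixed and no initial approximation, each eigenvalue with $|f(\lambda)|>\rho$ is computed with error $O((\rho/|f(\lambda)|)^{\ell/n_\lambda})$, where $n_\lambda$ is the size of its largest Jordan block (Theorem~\ref{thm:conv}). This order is optimal in the worst case for the data used (Theorem~\ref{thm:opt}).
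\item A restarted form with fixed storage converges locally for any Jordan structure, if the filter or its $\ell$th power is accurate enough (Theorem~\ref{thm:restart}).
\end{itemize}

Several ideas come from earlier work. For $\ell=1$ and a constant probing matrix, the splitting in Theorem~\ref{thm:main}(a) is essentially that of \cite{VBK}. Iterating on functions, and reusing factorizations through Hermite data, are ideas of the infinite Arnoldi and rational Krylov methods \cite{JMM,VMM}. For $n=1$, Theorem~\ref{thm:conv} is close to Saff's form of the de Montessus theorem \cite{Saff}. Invariant pairs are taken from \cite{Kre}, and their use in this context was suggested in \cite[Remark~1]{KLRSS}.

Section~\ref{sec:methods} describes the iteration, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:map} extends the map of the eigensolvers. Error analyses and examples are given in Sections~\ref{sec:error} and~\ref{sec:ex}, and conclusions in Section~\ref{sec:concl}.

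We write $\mathcal R(V)$ for the range of $V$, and $\mathcal K_k^\square(A,V)=\mathcal R([V,AV,\dots,A^{k-1}V])$, with $\mathcal K_0^\square=\{0\}$. Norms are spectral norms. The symbols $O$, $o$ and $\asymp$ refer to $\ell\to\infty$ unless $z\to\infty$ is indicated.

\section{Contour integral-based eigensolvers with probing functions}\label{sec:methods}
\subsection{Theoretical preparation}
A \emph{rule} consists of distinct nodes $z_1,\dots,z_N\in\mathcal D$ that are not eigenvalues, and nonzero weights $\omega_1,\dots,\omega_N$. For large $|z|$,
\begin{equation}\label{eq:f}
 f(z)=\sum_{j=1}^N\frac{\omega_j}{z_j-z}=-\sum_{k\ge0}\nu_kz^{-k-1}.
\end{equation}
Thus $\nu_0=\dots=\nu_{d-2}=0$ and $\nu_{d-1}\ne0$. Since a Vandermonde matrix with distinct nodes is nonsingular, $1\le d\le N$.

A \emph{region} is a bounded open set $G$ that contains the nodes and satisfies $\overline G\subset\mathcal D$. Its positively oriented boundary must consist of finitely many disjoint smooth Jordan curves and contain no eigenvalue. We use Keldysh's theorem in the following form; see \cite{Beyn,GT}.

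\begin{theorem}[Keldysh]\label{thm:keldysh}
Let $G$ contain $m$ eigenvalues, counted with algebraic multiplicity. There are $U,W\in\C^{n\times m}$ and a Jordan matrix $J\in\C^{m\times m}$, with the eigenvalues and partial multiplicities of $T$ in $G$, such that
\[
 T(z)^{-1}-U(zI-J)^{-1}W^\HH\qquad\text{and}\qquad T(z)U(zI-J)^{-1}
\]
are holomorphic near $\overline G$. The columns of $U$ and $W$ are canonical systems of right and left Jordan chains. In particular, $U$ is injective on each eigenspace of $J$, and $W$ on each eigenspace of $J^\HH$.
\end{theorem}

Let $J_\lambda$ and $U_\lambda$ be the parts of $J$ and $U$ that belong to $\lambda$. Let $m_\lambda$ be the order of $J_\lambda$ and $n_\lambda$ the size of its largest block. Then $n_\lambda$ is also the order of the pole of $T^{-1}$ at $\lambda$.

A \emph{probing function} is a holomorphic map $V:\mathcal D\to\C^{n\times L}$. We associate with it
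\[
 Z=\cint(zI-J)^{-1}W^\HH V(z)\dz,
\]
which equals $W^\HH V$ if $V$ is constant. If a scalar function $\phi$ is holomorphic near the spectrum of $J$, then so is $(\phi(z)I-\phi(J))(zI-J)^{-1}$. Hence, summing over the eigenvalues in $G$,
\begin{equation}\label{eq:reseig}
 \sum_{\lambda}\Res_{z=\lambda}\phi(z)T(z)^{-1}V(z)=U\phi(J)Z .
\end{equation}

\subsection{The iteration}
Start from $V^{(0)}=V$ and $\widetilde S_k^{(0)}=0$. For $\ell=1,2,\dots$, compute
\begin{align}
 Y_j^{(\ell)}&=T(z_j)^{-1}V^{(\ell-1)}(z_j),\qquad
 \widehat S_k^{(\ell)}=\sum_{j=1}^N\omega_jz_j^kY_j^{(\ell)},\label{eq:solve}\\
 V^{(\ell)}(z)&=\sum_{j=1}^N\omega_j\frac{V^{(\ell-1)}(z)-T(z)Y_j^{(\ell)}}{z_j-z},\label{eq:update}\\
 \widetilde S_k^{(\ell)}&=\widehat S_k^{(\ell)}-\sum_{i=0}^{k-1}\nu_{k-1-i}\widetilde S_i^{(\ell-1)}.\label{eq:correct}
\end{align}
The $j$th numerator in \eqref{eq:update} vanishes at $z_j$, so $V^{(\ell)}$ is again a probing function. We call $\widetilde S_k^{(\ell)}$ the \emph{corrected moments}. They coincide with $\widehat S_k^{(\ell)}$ if $\ell=1$ or $k<d$.

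Every iteration solves systems with the same $N$ matrices $T(z_j)$ and $L$ right-hand sides. If $T$ is a polynomial of degree $p$ and $\deg V<p$, then $\deg V^{(\ell)}<p$ for all $\ell$. For $T=zB-A$ and $V=BV_0$, the $j$th quotient in \eqref{eq:update} is $BY_j^{(\ell)}$, and so
\begin{equation}\label{eq:lin}
 V^{(\ell)}=B\widehat S_0^{(\ell)} .
\end{equation}
In this case \eqref{eq:solve} is exactly the iteration of \cite[Section~5]{IDS}.

\subsection{Extraction of eigenpairs}
Choose $\widetilde V\in\C^{n\times L'}$ and $M,M'\ge1$. Omitting the superscript $(\ell)$, form $\widetilde S=[\widetilde S_0,\dots,\widetilde S_{M-1}]$ and the block Hankel matrices
\[
 H=(\widetilde V^\HH\widetilde S_{i+j}),\qquad H^<=(\widetilde V^\HH\widetilde S_{i+j+1}),\qquad 0\le i<M',\quad 0\le j<M.
\]
With a truncated singular value decomposition $H\approx P_1\Sigma_1Q_1^\HH$, put
\begin{equation}\label{eq:extract}
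 \widetilde J=P_1^\HH H^<Q_1\Sigma_1^{-1},\qquad \widetilde U=\widetilde SQ_1\Sigma_1^{-1}.
\end{equation}
An eigenpair $(\theta,t)$ of $\widetilde J$ gives the approximation $(\theta,\widetilde Ut)$. The choice $L'=L$, $M'=M$ is the block SS--Hankel method. The choice $\widetilde V=I$, $M'=M$ is the Beyn method, and $\widetilde V=I$, $M'=1$ is the block SS--Beyn method of \cite{IDS}.

\section{Krylov structure of the corrected moments}\label{sec:main}
We first eliminate the intermediate quantities from the iteration.

\begin{proposition}\label{prop:res}
For all $\ell\ge1$ and $k\ge0$,
\[
 \widetilde S_k^{(\ell)}=-\sum_{j=1}^N\Res_{z=z_j}z^kf(z)^\ell T(z)^{-1}V(z).
\]
In particular, $\widetilde S_k^{(\ell)}$ depends on $T$ only through its derivatives of orders $0,\dots,\ell-1$ at the nodes.
\end{proposition}
\begin{proof}
Put $g_\ell=T^{-1}V^{(\ell)}$ and $y_\ell(z)=\sum_j\omega_jY_j^{(\ell)}/(z_j-z)$. Then $g_\ell$ is holomorphic at the nodes, and \eqref{eq:update} reads $g_\ell=fg_{\ell-1}-y_\ell$. Define $r_0=0$ and $r_\ell=fr_{\ell-1}+y_\ell$. By induction,
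\begin{equation}\label{eq:split}
 f^\ell g_0=g_\ell+r_\ell .
\end{equation}
The function $r_\ell$ is rational, has poles only at the nodes and vanishes at infinity. Write $r_\ell=-\sum_{k\ge0}c_k^{(\ell)}z^{-k-1}$ for large $|z|$. By \eqref{eq:split},
\[
 \sum_j\Res_{z=z_j}z^kf^\ell g_0=\sum_j\Res_{z=z_j}z^kr_\ell=-c_k^{(\ell)}.
\]
Now insert \eqref{eq:f} and $y_\ell=-\sum_k\widehat S_k^{(\ell)}z^{-k-1}$ into $r_\ell=fr_{\ell-1}+y_\ell$. Comparing coefficients gives
\[
 c_k^{(\ell)}=\widehat S_k^{(\ell)}-\sum_{i=0}^{k-1}\nu_{k-1-i}c_i^{(\ell-1)},\qquad c_k^{(0)}=0.
\]
This is the recurrence \eqref{eq:correct}, so $c_k^{(\ell)}=\widetilde S_k^{(\ell)}$. The last assertion holds because $f^\ell$ has poles of order $\ell$.
\end{proof}

Equation \eqref{eq:split} also shows how to carry out the iteration for a general $T$. The value $V^{(\ell)}(z_j)$ is the constant term of the Laurent series of $f^\ell V-Tr_\ell$ at $z_j$. Computing it requires derivatives at $z_j$ and the stored matrices $Y_j^{(i)}$, but no further solves. The storage grows with $\ell$; Section~\ref{sec:restart} avoids this by restarting.

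\begin{theorem}\label{thm:main}
Take any rule, any probing function $V$ and any region $G$, and put $F=f(J)$.
\begin{enumerate}
\item[(a)] For all $\ell\ge1$ and $k\ge0$,
\[
 \widetilde S_k^{(\ell)}=UJ^kF^\ell Z+E_k^{(\ell)},\qquad
 E_k^{(\ell)}=-\cint z^kf(z)^\ell T(z)^{-1}V(z)\dz .
\]
\item[(b)] Let $T$ and $V\not\equiv0$ be polynomials, and let $G$ contain all finite eigenvalues. Define the integer $\kappa$ by $\|T(z)^{-1}V(z)\|\asymp|z|^{\kappa-2}$ as $z\to\infty$. Then
\[
 \widetilde S_k^{(\ell)}=UJ^kF^\ell Z\qquad\text{for }0\le k\le\ell d-\kappa .
\]
The equality fails for $k=\ell d-\kappa+1$ whenever this number is nonnegative.
\end{enumerate}
\end{theorem}
\begin{proof}
The poles of the integrand in $G$ are nodes or eigenvalues, and no node is an eigenvalue. The nodes contribute $-\widetilde S_k^{(\ell)}$ by Proposition~\ref{prop:res}. The eigenvalues contribute $UJ^kF^\ell Z$ by \eqref{eq:reseig}. The residue theorem gives (a).

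In (b), the integrand is rational and all its finite poles lie in $G$. Thus $-E_k^{(\ell)}$ is the coefficient of $z^{-1}$ in its expansion at infinity. That expansion begins with a nonzero multiple of $z^{k-\ell d+\kappa-2}$. The coefficient is therefore zero for $k\le\ell d-\kappa$ and nonzero for $k=\ell d-\kappa+1$.
\end{proof}

We now specialize to a regular pencil. The Weierstrass form gives a nonsingular matrix $[U,U_\infty]$, with inverse $[\widehat U,\widehat U_\infty]^\HH$, and a nilpotent matrix $J_\infty$ such that
\begin{equation}\label{eq:wei}
 (zB-A)^{-1}B=U(zI-J)^{-1}\widehat U^\HH-\sum_{i\ge0}z^iU_\infty J_\infty^{i+1}\widehat U_\infty^\HH .
\end{equation}
The matrix in \eqref{eq:ids} is $C=UJ\widehat U^\HH$. The number $\eta$ is the nilpotency index of $J_\infty$; we set $\eta=1$ if there is no infinite eigenvalue.

\begin{theorem}\label{thm:pencil}
Let $zB-A$ be regular with $B\ne0$, and let $V=BV_0$. For any rule and any $\ell\ge1$,
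\[
 \widetilde S_k^{(\ell)}=C^k\widehat S_0^{(\ell)},\qquad 0\le k\le\ell d-\eta .
\]
If $\ell d\ge\eta$, the equality fails at $k=\ell d-\eta+1$ for some $V_0$.
\end{theorem}
\begin{proof}
The matrix \eqref{eq:wei} has exact order $z^{\eta-2}$ at infinity. Hence $\kappa\le\eta$ whenever $BV_0\ne0$, with equality for some $V_0$. The case $BV_0=0$ is trivial. By \eqref{eq:reseig} and \eqref{eq:wei}, the Krylov term in Theorem~\ref{thm:main} is
\[
 UJ^kF^\ell\widehat U^\HH V_0=C^kUF^\ell\widehat U^\HH V_0 .
\]
If $\ell d\ge\eta$, then $E_0^{(\ell)}=0$, so $\widehat S_0^{(\ell)}=\widetilde S_0^{(\ell)}=UF^\ell\widehat U^\HH V_0$. Therefore $\widetilde S_k^{(\ell)}-C^k\widehat S_0^{(\ell)}=E_k^{(\ell)}$, and Theorem~\ref{thm:main}(b) applies.
\end{proof}

The case $\ell=1$, $d=N$ is \eqref{eq:ids}. For every rule, $d\ge1$, so any prescribed order $k$ is reached after finitely many iterations, whatever the value of $\eta$.

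\section{Map of the eigensolvers for arbitrary rules}\label{sec:map}
\subsection{Corrected moments}
Define
\[
 \Phi=\begin{bmatrix}\widetilde V^\HH U\\ \widetilde V^\HH UJ\\ \vdots\\ \widetilde V^\HH UJ^{M'-1}\end{bmatrix},\qquad
 \Xi=[Z,JZ,\dots,J^{M-1}Z].
\]
Theorem~\ref{thm:main}(a) gives
\begin{equation}\label{eq:fact}
 H=\Phi F^\ell\Xi+E,\qquad H^<=\Phi JF^\ell\Xi+E^<,\qquad \widetilde S=UF^\ell\Xi+E',
\end{equation}
where the blocks of $E$, $E^<$ and $E'$ are formed from the $E_k^{(\ell)}$ with $k\le M+M'-1$.

For a matrix polynomial, these terms vanish when $M+M'-1\le\ell d-\kappa$. Then
\[
 zH-H^<=\Phi(zI-J)F^\ell\Xi .
\]
This is a Petrov--Galerkin projection of $J$, with trial space $\mathcal K_M^\square(J,F^\ell Z)$ and test space $\mathcal K_{M'}^\square(J^\HH,U^\HH\widetilde V)$. For a pencil with $\widetilde V=I$, $M'=1$ and $M\le\ell d-\eta$, we have $H^<=CH$. Hence $\widetilde J=P_1^\HH CP_1$, which is a Rayleigh--Ritz projection of $C$. These are the identifications made in \cite[Section~4]{IDS}, now without \eqref{eq:cond}.

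The error analysis will use the rank condition
\begin{equation}\label{eq:rank}
 \operatorname{rank}\Phi=\operatorname{rank}\Xi=m .
\end{equation}
It is customary for these methods \cite{Beyn,BEG}, and it can always be met.

\begin{proposition}\label{prop:rank}
Let $M,M'\ge m$, and let $L,L'$ be at least the largest geometric multiplicity of an eigenvalue in $G$. Then \eqref{eq:rank} holds for almost all constant $V$ and $\widetilde V$.
\end{proposition}
\begin{proof}
By the Cayley--Hamilton theorem, $\ker\Phi$ is invariant under $J$. If it is nonzero, it contains an eigenvector $t$ of $J$, and $\widetilde V^\HH Ut=0$. But $U$ is injective on each eigenspace of $J$, and these have dimension at most $L'$. So $\widetilde V^\HH U$ is injective on all of them for almost every $\widetilde V$. The same argument applies to $\Xi^\HH$, $J^\HH$ and $V^\HH W$.
\end{proof}

\subsection{Uncorrected moments of a pencil}
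The block SS--RR method applies the Rayleigh--Ritz procedure to the range of $\widehat S=[\widehat S_0^{(\ell)},\dots,\widehat S_{M-1}^{(\ell)}]$, without any correction. The next theorem describes this subspace for every rule and every $\eta$. Its proof is related to the kernel structure of Hankel matrices \cite{HR}.

\begin{theorem}\label{thm:two}
Let $\sigma B-A$ be nonsingular, $K=(\sigma B-A)^{-1}B$ and $V=BV_0$. For any rule and any $M,\ell\ge1$,
\[
 \mathcal R(\widehat S)=\mathcal K_a^\square(K,Y')+\mathcal K_b^\square(K,Y''),\qquad a+b=M,
\]
where $Y'$ and $Y''$ are linear combinations of the blocks of $\widehat S$. The integers $a,b$ and the scalar coefficients depend only on the rule, $M$ and $\sigma$. If $M\le d$, then $b=0$.
\end{theorem}
\begin{proof}
For a polynomial $u$, put $\nu[u]=\sum_j\omega_ju(z_j)$ and $\widehat S[u]=\sum_j\omega_ju(z_j)Y_j^{(\ell)}$. By \eqref{eq:lin}, $V^{(\ell-1)}=BV'$ for a constant matrix $V'$. The resolvent identity gives $Y_j^{(\ell)}=KV'+(\sigma-z_j)KY_j^{(\ell)}$. Hence
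\begin{equation}\label{eq:shift}
 \widehat S[u]=K\widehat S[(\sigma-z)u]\qquad\text{if }\nu[u]=0 .
\end{equation}
Let $\mathcal P$ be the space of polynomials of degree at most $M-1$, and let $\mathcal N=\{u:\deg u\le M-2,\ \nu[u]=0\}$. Then $\dim\mathcal P-\dim\mathcal N$ is $1$ if $M\le d$, and $2$ otherwise.

The maps $u\mapsto u$ and $u\mapsto(\sigma-z)u$ from $\mathcal N$ to $\mathcal P$ form a pencil in which every nontrivial linear combination is injective. Its Kronecker form \cite[Chapter~XII]{Gan} therefore consists only of singular blocks of size $(e+1)\times e$ with $e\ge0$. There are $\dim\mathcal P-\dim\mathcal N$ of them. So $\mathcal P$ has a basis made of one or two chains
\[
 \phi,\ (\sigma-z)\phi,\ \dots,\ (\sigma-z)^e\phi,
\]
in which all members but the last lie in $\mathcal N$. By \eqref{eq:shift}, $\widehat S[\cdot]$ maps such a chain to $K^eY,\dots,KY,Y$, where $Y=\widehat S[(\sigma-z)^e\phi]$.
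\end{proof}

The second subspace is needed when $d<M<N$. Take $B=I$, $\ell=L=1$, and a vector $v$ whose minimal polynomial with respect to $A$ has degree greater than $N$. Put $\mathcal S=\mathcal R(\widehat S)$. Since $A\widehat S_k=\widehat S_{k+1}-\nu_kv$ and $\nu_{d-1}\ne0$, the space $\mathcal S+A\mathcal S$ contains $v,\widehat S_0,\dots,\widehat S_M$. These vectors are independent. Indeed, a nontrivial combination equals $r(A)v$, where $r\ne0$ is rational with numerator degree at most $N$. Thus $\dim(\mathcal S+K\mathcal S)=\dim(\mathcal S+A\mathcal S)=M+2$, whereas a single Krylov subspace would give at most $M+1$.

\section{Error analyses for nonlinear eigenvalue problems}\label{sec:error}
\subsection{Convergence with a fixed rule}
For $\rho>0$, let $G_\rho=\{z:|f(z)|>\rho\}$, with the nodes included. This set is bounded. We call $\rho$ \emph{admissible} if $\overline{G_\rho}\subset\mathcal D$ and the curve $|f|=\rho$ contains no eigenvalue and no zero of $f'$. Then $G_\rho$ is a region. For an eigenvalue $\lambda\in G_\rho$, put
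\[
 \varepsilon_\ell(\lambda)=\left(\frac{\rho}{|f(\lambda)|}\right)^\ell .
\]
If $T$ is entire, all but countably many $\rho$ are admissible. For the trapezoidal rule on the unit circle with $z_j^N=-1$, we have $f(z)=1/(1+z^N)$. If $T$ is holomorphic for $|z|<r$ and $r^N>3$, then almost every $\rho\in(1/(r^N-1),1/2)$ is admissible, and $G_\rho$ contains the unit disk.

\begin{theorem}\label{thm:conv}
Let $\rho$ be admissible, let $G=G_\rho$ contain $m\ge1$ eigenvalues, and assume \eqref{eq:rank}. For all large $\ell$, exactly $m$ singular values of $H$ exceed $\rho^\ell$. Keep these in \eqref{eq:extract}. Then the following hold for each eigenvalue $\lambda\in G_\rho$.
\begin{enumerate}
\item[(a)] Exactly $m_\lambda$ eigenvalues $\theta$ of $\widetilde J$ converge to $\lambda$, and
\[
 |\theta-\lambda|=O\bigl(\varepsilon_\ell(\lambda)^{1/n_\lambda}\bigr).
\]
\item[(b)] The corresponding invariant subspace has a basis $\Theta$, with $\widetilde J\Theta=\Theta\widetilde J_\lambda$, such that
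\[
 \|\widetilde J_\lambda-J_\lambda\|+\|\widetilde U\Theta-U_\lambda\|=O\bigl(\ell^{\,n_\lambda-1}\varepsilon_\ell(\lambda)\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first determine the rank. Every $\rho'<\rho$ sufficiently close to $\rho$ is admissible, and $G_{\rho'}$ contains the same eigenvalues. Integrating over $\partial G_{\rho'}$ shows that $E$, $E^<$ and $E'$ in \eqref{eq:fact} are $o(\rho^\ell)$. The spectral radius of $\rho F^{-1}$ is less than $1$, so $\rho^\ell\|F^{-\ell}\|\to0$. By \eqref{eq:rank}, the matrix $\Phi F^\ell\Xi$ has rank $m$, and its $m$th singular value is at least a constant times $\|F^{-\ell}\|^{-1}$. Weyl's inequality now gives
\[
 \sigma_{m+1}(H)=o(\rho^\ell),\qquad \sigma_m(H)/\rho^\ell\to\infty .
\]

Next we bring \eqref{eq:extract} into a convenient form. From $P_1=HQ_1\Sigma_1^{-1}$ we get $P_1=\Phi N_\ell+o(1)$, where $N_\ell=F^\ell\Xi Q_1\Sigma_1^{-1}$. The matrices $N_\ell$ are bounded because $\Phi$ is injective. Multiplying by $P_1^\HH$ shows that $\Phi_1=P_1^\HH\Phi$ has a bounded inverse. The same argument for $H^\HH$ shows that $\Xi_1=\Xi Q_1$ has a bounded inverse. Hence
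\[
 \Sigma_1=\Phi_1(F^\ell+D)\Xi_1,\quad
 P_1^\HH H^<Q_1=\Phi_1(JF^\ell+D^<)\Xi_1,\quad
 \widetilde SQ_1=(UF^\ell+D')\Xi_1,
\]
with $D,D^<,D'=O(\rho^\ell)$. Put $\Gamma=I+DF^{-\ell}$, which tends to $I$, and $\Theta_0=\Phi_1\Gamma$. Since $J$ and $F$ commute,
\begin{equation}\label{eq:graded}
 \widehat J:=\Theta_0^{-1}\widetilde J\Theta_0=J+\Delta F^{-\ell},\qquad
 \widetilde U\Theta_0=U+D'F^{-\ell},
\end{equation}
where $\Delta=\Gamma^{-1}(D^<-DJ)=O(\rho^\ell)$. In particular $\widehat J\to J$, which proves the count in (a).

To prove the estimate in (a), let $\theta\ne\lambda$ be one of the eigenvalues that converge to $\lambda$, and put $h=|\theta-\lambda|$. For large $\ell$, the matrix $\theta I-J$ is nonsingular, and \eqref{eq:graded} gives
\[
 1\le\|\Delta\|\,\|F^{-\ell}(\theta I-J)^{-1}\| .
\]
The diagonal blocks of the other eigenvalues contribute $o(1)$ to the right-hand side. On the block of $\lambda$,
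\begin{equation}\label{eq:taylor}
 f(J_\lambda)^{-\ell}=f(\lambda)^{-\ell}\sum_{i<n_\lambda}c_i(\ell)(J_\lambda-\lambda I)^i,
\end{equation}
where $c_i$ is a polynomial of degree at most $i$. Expanding $(\theta I-J_\lambda)^{-1}$ in the same powers, we obtain
\[
 1\le c\,\varepsilon_\ell(\lambda)\sum_{i+j<n_\lambda}\ell^ih^{-j-1}
 \le c'\varepsilon_\ell(\lambda)\max\{\ell,h^{-1}\}^{n_\lambda}.
\]
As $\ell^{n_\lambda}\varepsilon_\ell(\lambda)\to0$, the maximum is $h^{-1}$ for large $\ell$. This proves (a).

For (b), let $I_\lambda$ consist of the columns of the identity that belong to $J_\lambda$, and put $\tau=\ell^{\,n_\lambda-1}\varepsilon_\ell(\lambda)$. By \eqref{eq:graded} and \eqref{eq:taylor},
\[
 R_\lambda:=\widehat JI_\lambda-I_\lambda J_\lambda=\Delta I_\lambda f(J_\lambda)^{-\ell}=O(\tau).
\]
Let $\Pi$ be the spectral projector of $\widehat J$ for a small fixed circle around $\lambda$, and put $\Theta_1=\Pi I_\lambda$. Integrating over this circle,
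\[
 \Theta_1-I_\lambda=\frac1{2\pi\mathrm i}\oint(zI-\widehat J)^{-1}R_\lambda(zI-J_\lambda)^{-1}\dz=O(\tau).
\]
So $\Theta_1$ is a basis of $\mathcal R(\Pi)$, and $\widehat J\Theta_1=\Theta_1(J_\lambda+\Theta_1^\dagger\Pi R_\lambda)$. With $\Theta=\Theta_0\Theta_1$, we thus have $\widetilde J_\lambda=J_\lambda+O(\tau)$. Finally,
\[
 \widetilde U\Theta-U_\lambda=D'I_\lambda f(J_\lambda)^{-\ell}+(U+D'F^{-\ell})(\Theta_1-I_\lambda)=O(\tau).\qedhere
\]
\end{proof}

The theorem allows linearly dependent eigenvectors and $m>n$. It also covers the low-rank approximation, which the error analysis of \cite{IDS} omits.

\subsection{Optimality of the error bound}
By Proposition~\ref{prop:res}, the method sees only the derivatives of $T$ of order less than $\ell$ at the nodes. We compare it with all methods based on these data, using the adversary argument of information-based complexity \cite{TWW}.

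Fix $\delta>0$. Let $\mathcal T_\ell$ be the set of matrix functions $T_1$, holomorphic near $\overline{G_\rho}$, that have the same data as $T$ and satisfy $\|T_1-T\|\le\delta$ on $\overline{G_\rho}$. Any deterministic method based on the data returns the same output for all members of $\mathcal T_\ell$.

Fix also a closed disk $\mathcal B\subset G_\rho$ centered at an eigenvalue $\lambda$, containing no node and no other eigenvalue of $T$. For a finite nonempty set $\mathcal A\subset\C$, let $\operatorname{err}(\mathcal A,T_1)$ be the Hausdorff distance between $\mathcal A$ and the set of eigenvalues of $T_1$ in $\mathcal B$.

\begin{theorem}\label{thm:opt}
Under the assumptions of Theorem~\ref{thm:conv}, let $\mathcal A_\ell$ be the set of eigenvalues of $\widetilde J$ in $\mathcal B$. There are $c_1,c_2>0$ such that, for all large $\ell$,
\[
 c_1\varepsilon_\ell(\lambda)^{1/n_\lambda}
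 \le\inf_{\mathcal A}\sup_{T_1\in\mathcal T_\ell}\operatorname{err}(\mathcal A,T_1)
 \le\sup_{T_1\in\mathcal T_\ell}\operatorname{err}(\mathcal A_\ell,T_1)
 \le c_2\varepsilon_\ell(\lambda)^{1/n_\lambda}.
\]
\end{theorem}
\begin{proof}
Let $T_1\in\mathcal T_\ell$. The function $f^\ell(T_1-T)$ is holomorphic on $G_\rho$, so the maximum principle gives
\[
 \|T_1(z)-T(z)\|\le\delta\,(\rho/|f(z)|)^\ell .
\]
On $\mathcal B$, the right-hand side tends to zero uniformly and exponentially. By Rouch\'e's theorem, $T_1$ has $m_\lambda$ eigenvalues in $\mathcal B$ once $\ell$ is large, independently of $T_1$. If $z\ne\lambda$ is one of them, then $\|T(z)^{-1}\|\,\|T_1(z)-T(z)\|\ge1$, and therefore
\begin{equation}\label{eq:disp}
 |z-\lambda|^{n_\lambda}\le c\,(\rho/|f(z)|)^\ell .
\end{equation}
Thus $|z-\lambda|$ is exponentially small, which implies $|f(z)/f(\lambda)|^\ell\to1$. So \eqref{eq:disp} gives $|z-\lambda|=O(\varepsilon_\ell(\lambda)^{1/n_\lambda})$, uniformly in $T_1$. Together with Theorem~\ref{thm:conv}(a), this proves the upper bound.

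For the lower bound, choose an entry $t(z)=e_q^{\mathrm T}T(z)^{-1}e_p$ with a pole of order $n_\lambda$ at $\lambda$, and put
\[
 T_1=T+\delta(\rho/f)^\ell e_pe_q^{\mathrm T}.
\]
The function $(\rho/f)^\ell$ is holomorphic near $\overline{G_\rho}$, is bounded by $1$ on $\overline{G_\rho}$, and vanishes to order $\ell$ at the nodes. Hence $T_1\in\mathcal T_\ell$. Moreover,
\[
 \det T_1=\bigl(1+\delta(\rho/f)^\ell t\bigr)\det T .
\]
By Hurwitz's theorem, $1/t+\delta(\rho/f)^\ell$ has a zero $\zeta_\ell$ with $\zeta_\ell\to\lambda$. This zero differs from $\lambda$, so it is an eigenvalue of $T_1$. It satisfies
\[
 |\zeta_\ell-\lambda|^{n_\lambda}\asymp(\rho/|f(\zeta_\ell)|)^\ell\asymp\varepsilon_\ell(\lambda),
\]
where the second relation follows as above. The only eigenvalue of $T$ in $\mathcal B$ is $\lambda$. By the triangle inequality, every $\mathcal A$ has error at least $|\zeta_\ell-\lambda|/2$ for $T$ or for $T_1$.
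\end{proof}

\subsection{A restarted iteration with fixed storage}\label{sec:restart}
Let $G$ be any region with $m\ge1$ eigenvalues. Choose $M$ such that the stacked matrix $\mathcal U=[U;UJ;\dots;UJ^{M-1}]$ has rank $m$. The choice $M=m$ always works, by the proof of Proposition~\ref{prop:rank}. Fix $\Psi\in\C^{m\times nM}$ with $\Psi\mathcal U$ nonsingular, and apply a similarity to $(U,J,W)$ so that $\Psi\mathcal U=I$.

For $X\in\C^{n\times m}$ and $\Lambda\in\C^{m\times m}$ with spectrum in $G$, define
\[
 R=\cint T(\zeta)X(\zeta I-\Lambda)^{-1}\,\mathrm d\zeta,\qquad
 V(z)=\cint\frac{T(z)-T(\zeta)}{z-\zeta}X(\zeta I-\Lambda)^{-1}\,\mathrm d\zeta .
\]
Then $V$ is a probing function. Writing $zI-\Lambda=(z-\zeta)I+(\zeta I-\Lambda)$ under the integral gives
\begin{equation}\label{eq:pair}
 V(z)(zI-\Lambda)=T(z)X-R .
\end{equation}
One \emph{cycle} performs $\ell$ iterations from this $V$ and sets
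\[
 H=\Psi[\widetilde S_0;\dots;\widetilde S_{M-1}],\quad
 H^<=\Psi[\widetilde S_1;\dots;\widetilde S_M],\quad
 X^+=\widetilde S_0H^{-1},\quad \Lambda^+=H^<H^{-1}.
\]
Only $(X^+,\Lambda^+)$ is passed to the next cycle. For $\ell=1$ and $z_j$ outside the spectrum of $\Lambda$, we have $Y_j^{(1)}=(X-T(z_j)^{-1}R)(z_jI-\Lambda)^{-1}$. When $\Lambda$ is diagonal, these are the quantities computed in NLFEAST \cite{GMP} and in its hybrid with the Beyn method \cite{BP}.

\begin{theorem}\label{thm:restart}
Put $e(X,\Lambda)=\|X-U\|+\|\Lambda-J\|$. There are $c,e_0>0$, depending only on $T$, $G$, $M$ and $\Psi$, with the following property. Take any rule with nodes in $G$ and any $\ell$ such that $\ell d>M$, $F=f(J)$ is nonsingular, and
\[
 \gamma:=\|F^{-\ell}\|\max_{z\in\partial G}|f(z)|^\ell<1/c .
\]
If $e(X,\Lambda)\le e_0$, then the cycle is well defined and
\[
 e(X^+,\Lambda^+)\le c\gamma\,e(X,\Lambda).
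\]
\end{theorem}
\begin{proof}
The matrices $R$ and $Z$ depend analytically on $(X,\Lambda)$ and do not depend on the rule. At $(U,J)$, Theorem~\ref{thm:keldysh} gives $R=0$, so $T^{-1}V=U(zI-J)^{-1}$ by \eqref{eq:pair}. Then \eqref{eq:reseig} gives $UJ^kZ=UJ^k$ for all $k$, and hence $Z=I$. We can therefore choose $e_0$ and $c_1$ such that $e:=e(X,\Lambda)\le e_0$ implies that the spectrum of $\Lambda$ lies in $G$ and
\[
 \|R\|\le c_1e,\qquad \|Z^{-1}\|\le2,\qquad \max_{\partial G}\|(zI-\Lambda)^{-1}\|\le c_1 .
\]

By \eqref{eq:pair}, $T^{-1}V=X(zI-\Lambda)^{-1}-T^{-1}R(zI-\Lambda)^{-1}$. For $k\le M<\ell d$, the rational function $z^kf^\ell X(zI-\Lambda)^{-1}$ has all its poles in $G$ and is $O(z^{-2})$ as $z\to\infty$. Its integral over $\partial G$ is therefore zero. Theorem~\ref{thm:main}(a) now yields
\[
 \|E_k^{(\ell)}\|\le c_2\,e\max_{\partial G}|f|^\ell,\qquad 0\le k\le M .
\]
Since $\Psi\mathcal U=I$, we have $H=F^\ell Z+E$ and $H^<=JF^\ell Z+E^<$. After enlarging $c_2$, the matrices $E$ and $E^<$ obey the same bound.

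Take $c\ge4c_2e_0$. Then $\|EZ^{-1}F^{-\ell}\|\le2c_2e_0\gamma\le1/2$, so $H$ is nonsingular and $\|H^{-1}\|\le4\|F^{-\ell}\|$. The identities
\[
 X^+-U=(E_0^{(\ell)}-UE)H^{-1},\qquad \Lambda^+-J=(E^<-JE)H^{-1}
\]
give the result, provided that also $c\ge4c_2(2+\|U\|+\|J\|)$.
\end{proof}

The output of a cycle does not change if $(X,\Lambda)$ is replaced by $(X\Theta,\Theta^{-1}\Lambda\Theta)$. So, by \eqref{eq:graded}, sufficiently many iterations in Theorem~\ref{thm:conv} provide a valid starting pair for $G=G_\rho$. For this region $\gamma\to0$ as $\ell\to\infty$. Hence cycles of a fixed, sufficiently large length converge linearly without any change of the rule.

\section{Examples}\label{sec:ex}
We give two examples that can be checked by hand.

First, apply the two-point Gauss--Legendre rule to the upper and lower halves of the unit circle. The four nodes are $\pm\mathrm i\exp(\pm\mathrm i\pi/(2\sqrt3))$, and $\omega_j=z_j/4$. Then $\nu_0=0$ and $\nu_1=-\cos(\pi/\sqrt3)\ne0$, so $d=2$ and \eqref{eq:cond} fails. Theorem~\ref{thm:pencil} nevertheless gives the Krylov identity for $k\le2\ell-\eta$. The first moment that needs a correction is
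\[
 \widetilde S_2^{(\ell)}=\widehat S_2^{(\ell)}+\cos(\pi/\sqrt3)\,\widehat S_0^{(\ell-1)},\qquad \ell\ge2 .
\]

Second, let $n=1$, $T(z)=(z-\lambda)(z-\mu)$ and $V=1$. Take any rule with $|f(\mu)|<|f(\lambda)|$, and put $q=f(\mu)/f(\lambda)$. Here $\kappa=0$, so Theorem~\ref{thm:main}(b) gives
\[
 \widetilde S_k^{(\ell)}=\frac{\lambda^kf(\lambda)^\ell-\mu^kf(\mu)^\ell}{\lambda-\mu},\qquad 0\le k\le\ell d .
\]
The Beyn method with $M=1$ returns $\theta_\ell=\widetilde S_1^{(\ell)}/\widetilde S_0^{(\ell)}$, and
\[
 \theta_\ell-\lambda=(\lambda-\mu)\frac{q^\ell}{1-q^\ell}\to0 .
\]
Replacing $V$ by another constant only rescales the moments. An iteration with constant probing therefore stays at $\theta_1$ forever. This is the obstruction described in \cite{KLRSS}, and the dependence of $V^{(\ell)}$ on $z$ removes it.

\section{Conclusions}\label{sec:concl}
We extended the Krylov identity of Imakura, Du and Sakurai to arbitrary quadrature rules and to holomorphic matrix functions, using probing functions and corrected moments. For pencils the identity holds up to the sharp order $\ell d-\eta$, and there is a corresponding sharp order for matrix polynomials. For general holomorphic problems it holds with an explicit remainder. Under the holomorphy and rank assumptions of Theorem~\ref{thm:conv}, it leads to convergent Hankel- and Beyn-type iterations whose eigenvalue error has the optimal worst-case order.

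We have not analyzed rounding errors or carried out numerical experiments. The numerical stability of the correction \eqref{eq:correct}, and of evaluating $V^{(\ell)}$ at the nodes for non-polynomial $T$, remains to be studied.

\end{document}
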